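# Sharp Limits on Estimating the Value of a Stable Treatment Rule in a Two-Arm Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. (2020) state that the jackknife consistently estimates the value of a learned treatment rule when one more patient rarely changes its recommendations. We determine how accurately any estimator can recover the value under this assumption. The setting is a two-arm trial with equal randomization, an unknown and unrestricted covariate distribution, and a worst-case learner known to the estimator.

Let $\beta_n$ bound the expected fraction of recommendations changed by the $n$th patient. For outcomes in $[-1,1]$ and $\beta_n$ decreasing regularly to zero with $n\beta_n\log n\to\infty$, the minimax mean squared error is $(4+o(1))\beta_n\log(1/\beta_n)$. The cram estimator of Jia, Imai and Li attains it. If the stability bound holds almost surely, the constant is 2, and we find the asymptotically shortest confidence intervals of fixed length.

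For learners that ignore the order of the patients, the logarithm disappears. A truncated jackknife is then rate-optimal among all estimators, with mean squared error of order $1/n+\beta_n^{1-1/q}$ under a bounded $q$th moment, $q\ge2$. For order-dependent learners, the jackknife can be inconsistent.

## 1 Introduction

Precision medicine uses trial data twice: first to learn an individualized treatment rule (ITR), and then to estimate its value, the mean outcome of future patients who follow it. Jiang et al. (2020) take the second step with the jackknife, or leave-one-out cross validation. Their Theorem 3.1 asserts consistency when the outcome has a second moment and the learner is stable, meaning that the rules fitted to $n-1$ and $n$ patients rarely disagree. The theorem gives no rate. We ask how much accuracy these assumptions can deliver, to the jackknife or to any other estimator.

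As a concrete example, consider a clinic that reviews its records as patients accrue. From time to time it finds a biomarker that has so far predicted benefit without error, and it gradually extends treatment to the carriers. The resulting rule is stable. If many markers were screened, however, the patients who suggested a marker can leave its true merit undetermined. A subgroup added $s$ patients ago then has only $s$ patients to vouch for it. These uncertainties add up like a harmonic series, and we show that no method of analysis can avoid the resulting logarithm.

Suppose that each patient changes an expected fraction at most $\beta\le1/2$ of the recommendations in an equally randomized two-arm trial. We prove that the minimax mean squared error has the following orders.

| Learners | Outcomes in $[-1,1]$ | $EY^2\le1$ |
|---|---|---|
| Invariant to patient order | $1/n+\beta$ | $1/n+\sqrt\beta$ |
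| Arbitrary | $1/n+\beta\log(1/\beta)$ | $1/n+\sqrt\beta$ |

The main results concern the lower left entry. Theorem 3.3 gives its order for every sequence of stability bounds, and its exact constant for regular sequences. Theorem 3.4 shows that the logarithm is also present in the typical error, for one fixed learner and one fixed distribution. Section 4 gives the other entries.

## 2 Existing Work

We observe independent copies $O_i=(X_i,A_i,Y_i)$, $i=1,\dots,n$, from a law $P$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of the covariate $X$. We write $Pf$ for the integral of $f$ over a fresh observation, with any data used to build $f$ held fixed. The value of a rule $d$ is (Qian and Murphy, 2011)
$$V(d)=P\psi_d,\qquad \psi_d(x,a,y)=2y\,1\{a=d(x)\}.$$
For any two rules,
$$|V(d)-V(d')|\le 2P\big[\,|Y|\,1\{d(X)\ne d'(X)\}\big].\tag{1}$$

A *learner* produces a rule $\hat d_t$ from $O_1,\dots,O_t$ for each $t\ge0$. It may use an independent random seed, shared across sample sizes. It is *symmetric* if each $\hat d_t$ is invariant to permutations of its observations. Put
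$$\Delta_t=P\{\hat d_t(X)\ne\hat d_{t-1}(X)\}.$$
Our target is $V(\hat d_n)$, the value of the rule actually fitted. An *estimator* sees the data and the seed, may be randomized, and may be tailored to the learner.

In this design, the two assumptions of Jiang et al. (2020) read $E\Delta_n\to0$ and $EY^2<\infty$. Let $\hat d^{(-i)}$ be the rule fitted without patient $i$, and let $W_i=2\cdot1\{A_i=\hat d^{(-i)}(X_i)\}$. Their estimator is
$$\hat V^{jk}=\bar\psi/\bar W,\qquad \bar\psi=\frac1n\sum_iY_iW_i,\qquad \bar W=\frac1n\sum_iW_i,$$
where we set $0/0=0$.

For symmetric learners and bounded losses, a mean squared error of order at most $1/n+\beta$ for leave-one-out goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Bayle et al. (2020) prove a central limit theorem under a stability condition at the scale $o(1/n)$. Feldman et al. (2026) study the related problem of estimating the probability of a data-dependent event.

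For learners updated in sequence, progressive validation (Blum et al., 1999) and the online estimator of Luedtke and van der Laan (2016) average over the intermediate rules. The cram method of Jia, Imai and Li (2024) instead reaches the final rule by estimating each increment in value from the patients who come later. They prove consistency and root-$n$ normality when the changes are almost surely $O(t^{-1-\delta})$ for some $\delta>0$. The telescoping idea in Section 3.1 is theirs. We analyze it under weaker conditions and prove it optimal.

The lower bounds of Kearns and Ron (1999) and Nachum et al. (2025, 2026) concern cross validation itself. Luo and Barber (2024) treat black-box tests, and Gastpar et al. (2024) show that some unstable learners admit no accurate estimator. Our constructions use an idea of Elder (2016): choose a question from the data so that its answer has large posterior variance. To our knowledge, the logarithmic rate, its constants and the minimax rates under moment conditions are new.

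## 3 Estimating the Value Function under Stability

### 3.1 The Telescoping Estimator

Write $\psi_t=\psi_{\hat d_t}$ and $\psi_{-1}=0$. For $1\le l\le n$, define
$$\hat V_l=\sum_{s=l}^{n}\frac1s\sum_{i=n-s+1}^{n}(\psi_{n-s}-\psi_{n-s-1})(O_i).$$
The case $l=1$ is the cram estimator with batches of one patient, including an estimate of the initial value. In general, the last $l$ updates are ignored. Collecting terms by patient gives
$$\hat V_l=\sum_{j=1}^nG_j(O_{n-j+1}),\qquad G_j=\sum_{s=\max(j,l)}^n\frac{\psi_{n-s}-\psi_{n-s-1}}s .$$

**Lemma 3.1.** *Suppose $EY^2<\infty$, and let $Q=\sum_jPG_j^2$. Then $E\{\hat V_l-V(\hat d_{n-l})\}^2\le EQ$. For every $k$ with $l\le k\le n$,*
$$Q\le\frac{8EY^2}k+4\sum_{s=l}^{k-1}\frac1s\,P\big[Y^21\{\hat d_{n-s}(X)\ne\hat d_{n-s-1}(X)\}\big].\tag{2}$$

*Proof.* The function $G_j$ depends only on the seed and $O_1,\dots,O_{n-j}$. Telescoping gives $\sum_jPG_j=V(\hat d_{n-l})$. The error is therefore the sum of the martingale differences $G_j(O_{n-j+1})-PG_j$, taken in order of enrollment. This proves the first claim.

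Fix $o=(x,a,y)$. Let $e_s=1\{a=\hat d_{n-s}(x)\}$ for $s\le n$, and let $e_{n+1}=0$. Then
$$G_j(o)=2y\sum_{s=\max(j,l)}^n\frac{e_s-e_{s+1}}s.$$
The nonzero terms alternate in sign and decrease in size. If $\tau_j(o)$ is the index of the first one, with $\tau_j=\infty$ when there is none, then
$$|G_j(o)|\le2|y|/\tau_j(o).\tag{3}$$
At most $s$ indices $j$ have $\tau_j=s$. The indices with $\tau_j\ge k$ contribute at most $\sum_{j\ge1}\max(j,k)^{-2}\le2/k$ to $\sum_j\tau_j^{-2}$. Hence
$$\sum_j\tau_j^{-2}\le\frac2k+\sum_{s=l}^{k-1}\frac{|e_s-e_{s+1}|}s.$$
Multiplying by $4y^2$ and integrating proves (2). ∎

### 3.2 A Family of Hard Trials

All our lower bounds use one construction. Let $U$ be uniform on $(0,1]$ and let $S,A$ be uniform signs, all independent. Set $Y=AS$, so that treatment $1$ is better exactly when $S=1$.

A *panel* is specified by an interval $I\subset(0,1]$, a prevalence $0<\mu\le1/4$ and a number $0<h\le1/2$. It consists of binary markers $B_{m,r}$, indexed by $m=(m_+,m_-)\in\{0,1,\dots\}^2$ and $r\ge1$. Each marker has a parameter $\theta_{m,r}\in[-h,h]$. A trial may contain countably many panels. Given $(U,S,A)$, all markers are independent, with
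$$P(B_{m,r}=1\mid U,S,A)=\mu(1+\theta_{m,r}S)\,1\{U\in I\}.\tag{4}$$
The covariate $X$ consists of $U$ and all the markers. It is independent of $A$, and it can be coded measurably as one real number.

The rule $d\equiv-1$ has value zero. For an interval $I'\subset I$, the carriers of a marker with $U\in I'$ have probability $\mu|I'|$, whatever its parameter $\theta$. To *treat* them means to switch them from $-1$ to $1$. Doing so adds $2\mu|I'|\theta$ to the value.

To *screen* a panel at time $t$, consider the patients $i\le t$ with $U_i\in I$. Let $m_\pm$ count those with $S_i=\pm1$. Select the marker $B_{m,r}$ with the least $r$ that equals $1\{S_i=1\}$ on all these patients, taking $r=1$ if there is none. Given the $U_i$ and $S_i$, a marker with parameter $\theta$ passes this test with probability
$$\lambda_m(\theta)=\{\mu(1+\theta)\}^{m_+}\{1-\mu(1-\theta)\}^{m_-}.$$
For each $m$, this is bounded away from zero, so some marker passes almost surely.

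We give the parameters independent priors. The density of $\theta_{m,r}$ is proportional to $w_h(\theta)/\lambda_m(\theta)$, where
$$w_h(\theta)=h^{-1}\cos^2\{\pi\theta/(2h)\},\qquad|\theta|\le h.$$
Let $\mathcal S$ be the σ-field generated by the seed and $(U_i,S_i,A_i)_{i\le n}$.

**Lemma 3.2.** *Screen finitely many distinct panels, panel $j$ at a time $t_j\le n$ determined by the seed. Let $\theta_j^*$ be the parameter of its selected marker, and let $N_j=\#\{i:t_j<i\le n,\ U_i\in I_j\}$.*

*Under the prior, the $\theta_j^*$ are independent given the data and the seed. Their posterior variances $\sigma_j^2$ are independent given $\mathcal S$, and*
$$E(\sigma_j^2\mid\mathcal S)\ge\frac1{\kappa_j\mu_jN_j+\pi^2/h_j^2},\qquad\kappa_j=\frac1{(1-h_j)(1-2\mu_j)}.\tag{5}$$
*If $t_j=n$, the posterior density of $\theta_j^*$ is $w_{h_j}$.*

*Proof.* Condition on $\mathcal S$. Call the parameter of a marker, together with its values on the $n$ patients, its record. All records are independent. Within the list $(B_{m,r})_{r\ge1}$ that is searched, they are identically distributed.

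The first passing record in an i.i.d. sequence has the law of a record conditioned to pass. It is independent of its position and of the remaining records. Thus $\theta_j^*$ has density proportional to $(w_{h_j}/\lambda_m)\lambda_m=w_{h_j}$. The selected marker's values up to time $t_j$ are determined by $\mathcal S$, and its later values follow (4).

The posterior therefore factorizes over the panels. Its $j$th factor comes from the prior $w_{h_j}$ and $N_j$ Bernoulli observations. These experiments are independent given $\mathcal S$.

An observation with success probability $p=\mu_j(1\pm\theta)$ has Fisher information $\mu_j^2/\{p(1-p)\}\le\kappa_j\mu_j$. We now apply the van Trees inequality (Gill and Levit, 1995). For a smooth model with information at most $J$, and a smooth prior $w$ vanishing at the ends of its interval, it bounds the Bayes squared error below by $(J+\int w'^2/w)^{-1}$. Since $\int w_h'^2/w_h=\pi^2/h^2$, this gives (5). ∎

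### 3.3 The Minimax Risk

Given $\beta_1,\dots,\beta_n\in[0,1]$, define
$$R_n=\sup_{\text{learners}}\ \inf_{\text{estimators }T}\ \sup_P\ E\{T-V(\hat d_n)\}^2.$$
The inner supremum is over laws with $|Y|\le1$ under which $E\Delta_t\le\beta_t$ for all $t\le n$. Exact constants require one assumption on the sequence.

**Assumption A.** *The sequence $\beta_t\in(0,1)$ is nonincreasing, $\beta_t\to0$ and $t\beta_t\log t\to\infty$. Also, $\beta_{n-k}/\beta_n\to1$ whenever $k=o(n)$.*

The assumption holds for $\beta_t=ct^{-a}$ with $0<c<1$ and $0<a\le1$. When it is in force, we abbreviate $\beta=\beta_n$ and $L=\log(1/\beta)$. Considering the cases $\beta\le n^{-1/2}$ and $\beta>n^{-1/2}$ shows that $n\beta L\to\infty$. Hence
$$k_n=\Big\lceil\min\{\sqrt{n\beta L},\sqrt L\}\big/(\beta L)\Big\rceil$$
satisfies
$$k_n=o(n),\qquad k_n\beta\to0,\qquad k_n\beta L\to\infty,\qquad\log k_n\sim L.\tag{6}$$

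**Theorem 3.3.** *For every $n$ and every $\beta_1,\dots,\beta_n\in[0,1]$,*
$$\frac{r_n}{360}\le R_n\le16\,r_n,\qquad r_n=\min_{1\le k\le n}\Big\{\frac1k+\sum_{s=0}^{k-1}\frac{\beta_{n-s}}{s+1}\Big\}.$$
*Under Assumption A,*
$$R_n=(4+o(1))\,\beta_n\log(1/\beta_n).$$
*The estimator $\hat V_1$ attains both upper bounds for all learners, without knowledge of the $\beta_t$.*

*Proof.* By (1), $E\{V(\hat d_n)-V(\hat d_{n-1})\}^2\le4E\Delta_n^2\le4\beta_n$. Lemma 3.1 then gives, for every $k\le n$,
$$\big[E\{\hat V_1-V(\hat d_n)\}^2\big]^{1/2}\le\Big(\frac8k+4\sum_{s=1}^{k-1}\frac{\beta_{n-s}}s\Big)^{1/2}+2\sqrt{\beta_n}.$$
Using $(a+b)^2\le2a^2+2b^2$ and $1/s\le2/(s+1)$ yields $16r_n$. Under Assumption A, the choice $k=k_n$ yields $(4+o(1))\beta L$.

For the lower bounds, take one panel with $I=(0,1]$. The learner's seed selects $s\in\{0,\dots,n\}$ with probability $p_s$. The learner treats nobody before time $n-s$. At that time it screens the panel, and from then on it treats the carriers of the selected marker.

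Under every parameter value, $E\Delta_{n-s}=\mu p_s$ for $s<n$, and $V(\hat d_n)=2\mu\theta^*$. The worst-case risk is at least the Bayes risk. So whenever $\mu p_s\le\beta_{n-s}$ for all $s<n$, Lemma 3.2 gives
$$R_n\ge\sum_{s=0}^np_s\frac{4\mu^2}{\kappa\mu s+\pi^2/h^2}.\tag{7}$$

First take $\mu=1/4$ and $h=1/2$, so that $\kappa=4$. Then (7) is at least $D/160$, where $D=\sum_sp_s/(s+1)$. Let $k$ be the largest integer in $\{0,\dots,n\}$ with $4\sum_{s<k}\beta_{n-s}\le1$. Set $p_s=4\beta_{n-s}$ for $s<k$, and put the remaining mass at $k$. Maximality of $k$ ensures that the constraints hold.

If $k=0$, then $D=1$ and $r_n\le2$. Otherwise,
$$D\ge\max\Big\{\frac1{2k},\ 4\sum_{s<k}\frac{\beta_{n-s}}{s+1}\Big\}.$$
In both cases $r_n\le9D/4$, and so $R_n\ge r_n/360$.

For the exact constant, fix $\mu=h=\epsilon\le1/4$. Set $p_s=\beta/\epsilon$ for $s<k_n$, and put the remaining mass at $n$. This is allowed for large $n$, by (6) and monotonicity. Now (7) gives
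$$R_n\ge\frac{4\beta}\kappa\sum_{s<k_n}\frac1{s+\pi^2/(\kappa\epsilon^3)}=\Big(\frac4\kappa+o(1)\Big)\beta L.$$
Since $\kappa\to1$ as $\epsilon\to0$, the proof is complete. ∎

For a constant bound $\beta\le1/2$, we have $r_n\asymp1/n+\beta\log(1/\beta)$. For the upper bound, take $k=\min(n,\lceil1/\beta\rceil)$. For the lower bound, use $1/k\ge1/n$ and $1/k+\beta\log k\ge\beta\log(1/\beta)$.

### 3.4 Asymptotic Normality and Interval Length

The learner in the last proof makes a large late change with small probability, and it depends on $n$. The next theorem removes both features, at the cost of exactly a factor of two.

Let $v_n=2\beta_n\log(1/\beta_n)$ and $l=\lceil\beta_n^{-1/2}\rceil$. Let $\zeta$ be an independent standard normal variable, and put
$$\hat Q=\sum_jG_j(O_{n-j+1})^2,\qquad\tilde V=\hat V_l+\sqrt{(v_n-\hat Q)_+}\;\zeta.$$

**Theorem 3.4.** *Suppose Assumption A holds. Consider learners and laws for which $|Y|\le1$ and $\Delta_t\le\beta_t$ almost surely for every $t$.*

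*(a) Uniformly over this class,*
$$E\{\hat V_l-V(\hat d_n)\}^2\le(1+o(1))v_n,\qquad\frac{\tilde V-V(\hat d_n)}{\sqrt{v_n}}\Rightarrow N(0,1).$$

*(b) The minimax mean squared error over this class is $(1+o(1))v_n$.*

*(c) There is a deterministic learner with the following property. For every sequence of estimators $T_n$ and every bounded nondecreasing $f\ge0$, some fixed law in the class satisfies*
$$\limsup_{n\to\infty}Ef\Big(\frac{|T_n-V(\hat d_n)|}{\sqrt{v_n}}\Big)\ge Ef(|\zeta|).$$

*Proof.* Write $v=v_n$ and $k=k_n$, and take $n$ large.

*Upper bound.* By (6), $l\le k$ and $\log(k/l)\sim L/2$. Also, $\Delta_{n-s}\le(1+o(1))\beta$ for $s\le k$. Thus (2) gives $Q\le(1+o(1))v$ almost surely. By (1),
$$|V(\hat d_n)-V(\hat d_{n-l})|=O(l\beta)=o(\sqrt v).$$
This proves the bound on the mean squared error.

By (3), $|G_j|\le2/l\le2\sqrt\beta$, and
$$|PG_j|\le2\sum_{j\le s<k}\frac{\Delta_{n-s}}s+\frac2{\max(j,k)}.$$
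Since $\sum_{j\le k}\log^2(ek/j)=O(k)$, it follows that
$$\sum_j(PG_j)^2=O(k\beta^2+1/k)=o(v).$$
Moreover, $\hat Q-Q$ is a sum of martingale differences, and $E(\hat Q-Q)^2\le4\beta\,EQ=o(v^2)$.

Represent $\zeta$ as a sum of $n$ independent $N(0,1/n)$ variables. Multiply them by $\sqrt{(v-\hat Q)_+}$ and append them to the martingale of Lemma 3.1. The total conditional variance becomes
$$Q-\sum_j(PG_j)^2+(v-\hat Q)_+=v+o_p(v).$$
The original increments are bounded by $4\sqrt\beta=o(\sqrt v)$. The new ones are conditionally normal with variance at most $v/n$. So the conditional Lindeberg condition holds after division by $\sqrt v$.

A martingale difference array satisfying this condition, with total conditional variance tending to one in probability, has a standard normal limit (Hall and Heyde, 1980, Section 3.2). The argument applies along any sequence of learners and laws in the class. This proves (a).

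*Construction for one sample size.* Put $\eta=k\beta$. By (6), $\eta\to0$ and $\eta L\to\infty$. Define
$$s_0=\lceil\eta^{-3}\beta^{-1/2}\rceil,\qquad s_j=\lceil(1+\eta)s_{j-1}\rceil,\qquad g_j=s_j-s_{j-1},$$
stopping at the last $J$ with $s_J\le k$. Uniformly in $j$, we have $g_j/s_j\sim\eta$. Since $\log(1/\eta)=o(L)$,
$$\sum_{j=1}^J\frac{g_j}{s_j}\sim\log\frac{s_J}{s_0}\sim\frac L2.\tag{8}$$

Take $J$ panels with disjoint intervals and
$$|I_j|=\beta g_j/\eta,\qquad\mu_j=\eta,\qquad h_j=\eta^{-3/2}\beta^{-1/2}/s_j\le\eta^{3/2}.$$
The intervals fit because their total length is at most $\beta k/\eta=1$. Divide $I_j$ into $g_j$ equal pieces.

The learner starts by treating nobody. It screens panel $j$ at time $n-s_j$. In each of the next $g_j$ steps, it extends treatment to the carriers of the selected marker in one more piece of $I_j$. These periods are disjoint for different panels. At each such step, $\Delta_t=\eta|I_j|/g_j=\beta\le\beta_t$ under every parameter value. At time $n$,
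$$V(\hat d_n)=\sum_j\xi_j,\qquad\xi_j=2\beta g_j\theta_j^*,\qquad|\xi_j|\le3\sqrt{\beta/\eta}=o(\sqrt v).\tag{9}$$

*The posterior variance.* The count $N_j$ is binomial, with
$$EN_j=\beta s_jg_j/\eta\sim\beta s_j^2\ge\eta^{-6}(1+\eta)^{2j}.$$
By Chebyshev's inequality and a union bound, $N_j\le(1+\eta)EN_j$ for all $j$, except with probability $O(\eta^3)$. Work on this event, which belongs to $\mathcal S$.

Uniformly in $j$, we have $\kappa_j\to1$ and $h_j^{-2}=\eta^3\beta s_j^2=o(\beta s_jg_j)$. Let $\Sigma=\sum_j4\beta^2g_j^2\sigma_j^2$ be the posterior variance of $V(\hat d_n)$. By (5) and (8),
$$E(\Sigma\mid\mathcal S)\ge(1-o(1))\sum_j\frac{4\beta^2g_j^2}{\beta s_jg_j}=(1-o(1))v.$$
Given $\mathcal S$, the summands of $\Sigma$ are independent and lie in $[0,9\beta/\eta]$. Therefore
$$\operatorname{Var}(\Sigma\mid\mathcal S)\le(9\beta/\eta)E(\Sigma\mid\mathcal S).$$
Since $\beta/\eta=o(v)$, Chebyshev's inequality gives $\Sigma\ge(1-o_p(1))v$.

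*The posterior shape.* Given the data, the $\xi_j$ are independent. For independent centered summands bounded by $b$, with total variance $\Sigma$, the Berry–Esseen theorem bounds the Kolmogorov distance to $N(0,\Sigma)$ by $Cb/\sqrt\Sigma$. By (9), this is $o_p(1)$ here.

Among intervals of a given length, a normal law gives most mass to the centered one. Hence, averaging over the prior and uniformly over estimators,
$$\Pr\{|T_n-V(\hat d_n)|\le x\sqrt v\}\le\Pr(|\zeta|\le x)+o(1)\qquad(x\ge0).$$
Integrating over the level sets of $f$ gives, again under the prior,
$$Ef\big(|T_n-V(\hat d_n)|/\sqrt v\big)\ge Ef(|\zeta|)-o(1).\tag{10}$$
Take $f(x)=\min(x^2,M)$ and let $M\to\infty$. Together with (a), this proves (b).

*One learner and one law.* Carry out the construction at sample sizes $n_1<n_2<\cdots$, with separate panels for each. After time $n_r$, withdraw treatment by sweeping through the values of $U$, covering length at most $\beta_t$ at step $t$ and exactly $\beta_t$ until the last step. This keeps $\Delta_t\le\beta_t$. The sweep ends at a finite deterministic time because $\sum_t\beta_t=\infty$. Choose $n_{r+1}$ so that $n_{r+1}-k_{n_{r+1}}$ is later than that time.

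We now have one learner and one prior. Lemma 3.2 allows additional panels, so (10) holds along $(n_r)$. Since $f$ is bounded, the reverse Fatou lemma shows that the prior mean of the limit superior in (c) is at least $Ef(|\zeta|)$. Some parameter value therefore satisfies (c). ∎

By (a), the interval $\tilde V\pm z_{1-\alpha/2}\sqrt{v_n}$ has asymptotic coverage $1-\alpha$. By (c), any interval of half-length $x\sqrt{v_n}$ with $x<z_{1-\alpha/2}$ undercovers infinitely often under some fixed law.

The two theorems also locate the boundary for root-$n$ estimation with bounded outcomes. If $\beta_t=O(1/(t\log t))$, then taking $k=\lceil n/2\rceil$ in Theorem 3.3 gives $R_n=O(1/n)$. Under Assumption A we have $nv_n\to\infty$, so no estimator is root-$n$ consistent for the whole class. In particular, the condition $O(t^{-1-\delta})$ of Jia, Imai and Li cannot be relaxed to $O(1/t)$ for root-$n$ inference, whichever estimator is used.

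## 4 Performance of the Jackknife

The consistency proof of Jiang et al. (2020) replaces $\hat d^{(-i)}$ by a rule fitted with a second patient removed. That step needs stability under deletion of an arbitrary patient. Their assumption supplies this for symmetric learners, but it does not suffice in general.

**Example 4.1.** Let $X$ be uniform on $(0,1]$ and let $Y=A$. Put $\varepsilon_i=\operatorname{sign}(X_i-1/2)$. For $t\ge2$, define
$$\hat d_t(x)=\varepsilon_{m(t,x)},\qquad m(t,x)=2^{\lfloor\log_2t-x\rfloor}.$$
For $t\ge3$ we have $\Delta_t\le\log_2\{t/(t-1)\}$, so both assumptions of Jiang et al. hold.

Take $n=2^r+1$ and $m=2^{r-1}$. Then $V(\hat d_n)=\varepsilon_m+O(1/n)$. Deleting a patient moves all later patients forward one position. Thus $\hat d^{(-i)}\equiv\varepsilon_{m+1}$ for $i\le m$, and $\hat d^{(-i)}\equiv\varepsilon_m$ for $i>m$. By the law of large numbers,
$$\hat V^{jk}=(\varepsilon_m+\varepsilon_{m+1})/2+o_p(1).$$
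The jackknife is therefore consistent neither for $V(\hat d_n)$ nor for its expectation, which is zero.

For symmetric learners, no estimator improves on the jackknife's worst-case rate.

**Theorem 4.2.** *Let $n\ge2$, $0<\beta\le1$, $2\le q\le\infty$ and $\gamma=1-1/q$. There are absolute constants $c,C>0$ for which the following hold.*

*(a) Suppose the learner is symmetric, $\|Y\|_q\le1$, and $E\Delta_{n-1},E\Delta_n\le\beta$. Then $\hat V^{jk}$, truncated to $[-2,2]$, has mean squared error at most $C(1/n+\beta^\gamma)$.*

*(b) There are a symmetric learner and a family of laws, with $\|Y\|_q\le1$ and $E\Delta_t\le\beta$ for every $t$, such that every estimator $T$ satisfies*
$$\sup_PE\{T-V(\hat d_n)\}^2\ge c(1/n+\beta^\gamma)$$
*and, for every $x>0$,*
$$\inf_P\Pr\{|T-V(\hat d_n)|\le x\beta^{\gamma/2}\}\le8x.$$

*Proof.* For (a), we combine the covariance argument of Rogers and Wagner (1978) with Hölder's inequality. Let
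$$D_i=\psi_{\hat d^{(-i)}}(O_i)-V(\hat d^{(-i)}),$$
so that $ED_i^2\le4$. Define $D_1',D_2'$ in the same way, using the rule fitted to $O_3,\dots,O_n$. Integrating first over $O_1$ or $O_2$ shows that $D_1'D_2$, $D_1D_2'$ and $D_1'D_2'$ have mean zero. Hence
$$ED_1D_2=E(D_1-D_1')(D_2-D_2').$$

Let $K(o,o')$ indicate that adding $o'$ to $O_3,\dots,O_n$ changes the recommendation at the covariate of $o$. Then
$$|D_1-D_1'|\le2|Y_1|K(O_1,O_2)+2\int|y|K(o,O_2)\,dP(o),$$
and the same holds with 1 and 2 exchanged.

Introduce fresh copies $O_1',O_2'$ to represent the integrals. The expected product of the two bounds is a sum of four terms
$$4E\{|Y_aY_b|\,K(O_a,O_2)K(O_b,O_1)\},\qquad O_a\in\{O_1,O_1'\},\quad O_b\in\{O_2,O_2'\}.$$
In each term, $Y_a$ and $Y_b$ are independent and $EK(O_a,O_2)=E\Delta_{n-1}$. Drop the second indicator and apply Hölder's inequality. This gives $|ED_1D_2|\le16\beta^\gamma$.

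By (1), symmetry and the Cauchy–Schwarz inequality, $E\{V(\hat d^{(-i)})-V(\hat d_n)\}^2\le4\beta$. Therefore
$$E\{\bar\psi-V(\hat d_n)\}^2\le8/n+40\beta^\gamma.$$
Replacing the factor $y$ in $\psi_d$ by 1 gives the same bound for $E(\bar W-1)^2$.

Finally, $|V(\hat d_n)|\le2$. Treating the cases $\bar W\ge1/2$ and $\bar W<1/2$ separately shows that the truncated ratio has error at most $2|\bar\psi-V(\hat d_n)|+8|\bar W-1|$. This proves (a).

For (b), take one panel with $I=(0,\epsilon]$, $\epsilon=\sqrt\beta$, $\mu=1/4$ and $h=1/2$. Rescale the outcome to
$$Y=\epsilon^{-1/q}AS\,1\{U\in I\},$$
so that $\|Y\|_q=1$. The learner can still read $S_i=\operatorname{sign}(A_iY_i)$ when $U_i\in I$. We reveal all the $S_i$ to the estimator.

At each time, the learner screens the panel afresh and treats the carriers of the selected marker. This learner is symmetric. Its rule changes only when the new patient has $U_t\in I$, and only within $I$. Thus $E\Delta_t\le\epsilon^2=\beta$.

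We have $V(\hat d_n)=\beta^{\gamma/2}\theta^*/2$. By Lemma 3.2, the posterior density of $\theta^*$ is $w_{1/2}$, which is at most 2. This gives the bound $8x$. Taking $x=1/16$ gives a Bayes risk of at least $\beta^\gamma/512$.

To obtain the term $1/n$, add laws under which nobody carries a marker and $Y$ is an independent sign with unknown mean in $[-1/2,1/2]$. Under these laws, $\Delta_t=0$ and $V(\hat d_n)=EY$. The van Trees inequality gives a risk of at least $(4n/3+4\pi^2)^{-1}$. ∎

With only $EY^2\le1$, symmetry does not affect the minimax rate. For any learner, Lemma 3.1 with $k=l$, together with (1), gives
$$E\{\hat V_l-V(\hat d_n)\}^2\le\frac{16}l+8\sum_{s=0}^{l-1}E\Delta_{n-s}.$$
If every $E\Delta_t\le\beta$, the choice $l=\min(n,\lceil\beta^{-1/2}\rceil)$ makes this $O(1/n+\sqrt\beta)$. This matches Theorem 4.2(b) and completes the table in Section 1.

Theorem 4.2 also limits the confidence interval of Jiang et al. Its squared standard error is
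$$\frac1{n(n-1)}\sum_i\Big(\frac{Y_iW_i}{\bar W}-\frac{\bar\psi W_i}{\bar W^2}\Big)^2.$$
For the learners in Theorem 4.2 with $\beta\to0$, this is uniformly $O_p(1/n)$, because $\bar W\to1$ in probability and $EY^2\le1$. If also $n\beta^\gamma\to\infty$, part (b) shows that the worst-case coverage tends to zero. Under a second-moment bound, this happens as soon as $n^2\beta\to\infty$.

## 5 Summary

We have determined how much accuracy the stability assumption of Jiang et al. (2020) can provide in an equally randomized two-arm trial. With a bounded second moment, the best root mean squared error has order $n^{-1/2}+\beta^{1/4}$, and the truncated jackknife attains it for symmetric learners (Section 4). With outcomes in $[-1,1]$, order-dependent learners cost a logarithmic factor. Under Assumption A, the minimax mean squared error is asymptotic to $4\beta_n\log(1/\beta_n)$ for stability in expectation (Section 3.3), and to half of that for almost sure stability (Section 3.4).

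The lower bounds use specially designed learners, infinitely many markers and an unknown covariate distribution. They do not exclude better rates for a particular learner, such as kernel ridge regression. We have not determined the exact constant for symmetric learners, or whether the logarithm survives when the covariate distribution is known.

## References

Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33.

Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *Proceedings of COLT*, 203–208.

Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25:202–207.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

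Feldman, V., Kale, S., Raman, V., Talwar, K., and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Jia, Z., Imai, K., and Li, M. L. (2024). The cram method for efficient simultaneous learning and evaluation. arXiv:2403.07031.

Jiang, X., Nelson, A. E., Cleveland, R. J., et al. (2020). Technical background for "A precision medicine approach to develop optimal exercise and weight loss treatments for overweight and obese adults with knee osteoarthritis". arXiv:2001.09930.

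Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44:713–742.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Nachum, I., Urbanke, R., and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6:506–514.
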